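# Mallows Ranking Models at High Noise: Sufficient Model Size and Regeneration of the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a noisy ranking has to be read. A fixed number $N$ of rankings are drawn from Mallows' $\phi$ model with a uniformly random central ranking. The number of items tends to infinity, and then the dispersion parameter $\theta$ tends to zero. We compare the posterior of the best $k$ items given the top $t$ entries of each ranking with their posterior given the complete rankings. If $\kappa=\min(k,1/\theta)\to\infty$, the expected total variation distance drops from one to zero at

$$t=k+\frac{\log\kappa+O(\log\log\kappa)}{\nu\theta},\qquad \nu=\min(\lceil N/2\rceil,3).$$

The excess $t-k$ is exponentially smaller than the regeneration length of the model. Past this depth the posterior itself regenerates. For $N\ge2$, a simple algorithm selects a nearly optimal $t$ without knowing $\theta$.

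## 1. Introduction

A search engine or an expert can rank far more items than anyone will inspect. Aggregation is therefore done with the beginnings of the lists, and one must decide where to cut them.

The standard model for such data is due to Mallows (1957). A ranking $\pi\in\mathfrak S_n$ gives item $i$ the rank $\pi(i)$, and

$$\mathbb P_{\theta,\pi_0}(\pi)\propto q^{\operatorname{inv}(\pi\circ\pi_0^{-1})},\qquad q=e^{-\theta}.\tag{1.1}$$

Here $\pi_0$ is the central ranking and $\operatorname{inv}$ counts inversions. Items are displaced by about $1/\theta$ positions. Fligner and Verducci (1986, 1988) described the model stage by stage. Meilă and Bao (2010) extended it to top-$t$ lists of infinitely many items, where $t$ is called the model size.

Tang (2019) asked how to select $t$. His proposal uses the fact that an infinite Mallows permutation is a concatenation of independent blocks (Pitman and Tang, 2019). He takes as a candidate for $t$ their mean length,

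$$1/(q;q)_\infty=\exp\{(1+o(1))\pi^2/(6\theta)\},\qquad\theta\to0.\tag{1.2}$$

This rule is a heuristic. It leaves open the question behind it: *at what depth do the lists stop carrying information about the top of $\pi_0$?*

The difficulty is that $\pi_0$ is unknown. Its posterior is a Gibbs measure with random couplings of range about $1/\theta$. An entry far down a list changes our opinion of nearby items, and this influence may travel upwards. Exact regeneration stops it, but only on the exponential scale (1.2).

The closest result we know is by Fan, Wee and Yang (2026). They prove decay of correlations for the posterior of a one-dimensional planted matching at a fixed noise level, using cuts that no matched pair crosses; see also Biskup and Richthammer (2015). Braverman and Mossel (2009) bound the displacements of the Mallows maximum likelihood ranking, which does not control how the posterior depends on distant data. Hall and Schimek (2012) estimate where two lists degenerate into noise. That is a different problem, since (1.1) never degenerates.

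For fixed $N$, with $n\to\infty$ and then $\theta\to0$, our contributions are the following.

- We locate the sufficient model size, with matching upper and lower bounds that hold for every growth rate of $k$.
- We show that the posterior regenerates within distance $O(\theta^{-1}\log\theta^{-1})$, long before the rankings do.
- We give a selection algorithm that comes within a factor $1+\gamma$ of the optimal $t-k$, for any $\gamma>0$, when $N\ge2$ and $k\to\infty$.

The main argument exchanges parts of two posterior samples. Exchanging parts of two copies is a classical device (van den Berg, 1993; Sheffield, 2005), usually applied across places where the copies agree. Here we exchange across a cut straddled by order $1/\theta$ items, and show that the cost is nevertheless bounded.

## 2. Mallows Models and the Choice of $t$

### 2.1 Finite and infinite models

The permutation $\Pi=\pi\circ\pi_0^{-1}$ maps true ranks to observed ranks. It has the same law as its inverse. We use three standard facts (see Gnedin and Olshanski, 2010).

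**(F1)** Given $\Pi(1),\dots,\Pi(x-1)$, the value $\Pi(x)$ is the $j$-th smallest unused one with probability proportional to $q^{j-1}$. The relative order of $\Pi(x),\Pi(x+1),\dots$ is again Mallows, and is independent of the earlier values. Letting $n\to\infty$ gives the infinite model.

**(F2)** For $d\ge0$, both $\mathbb P(\Pi(x)\ge x+d)$ and $\mathbb P(\Pi(x)\le x-d)$ are at most $q^d$. The first bound follows from (F1), and the second by reversing both orders.

**(F3)** The set $\Pi^{-1}([m])$ equals a given $m$-set $S$ with probability proportional to $\prod_{x\in S}q^x$. By Newton's inequalities its indicators are pairwise negatively correlated. Consequently, let $I$ consist of the true ranks in a fixed range that lie inside, or outside, a prescribed prefix of each of several independent lists. Then $\operatorname{Var}|I|\le\mathbb E|I|$.

### 2.2 The loss from truncation

Let $\pi_0$ be uniform, and let $Y=(\pi_1,\dots,\pi_N)$ be a sample from (1.1). Let $Y_t$ consist of the top $t$ entries of each list. Put

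$$A_k=(\pi_0^{-1}(j))_{j\le k},\qquad R_t=(\pi_0^{-1}(j))_{j>t+1/\theta}.$$

With $\|\cdot\|$ denoting total variation, define

$$\delta_n(k,t)=\mathbb E\,\|\mathbb P(A_k\in\cdot\mid Y)-\mathbb P(A_k\in\cdot\mid Y_t)\|.$$

This is a Bayesian version of the insufficiency of Le Cam (1974). Define $\delta_n^*(k,t)$ in the same way, with $(Y,R_t)$ in place of $Y$. Then $\delta_n\le\delta_n^*$, and both are nondecreasing in $k$.

The uniform prior is no restriction for procedures that treat items symmetrically.

**Proposition 2.1.** *Let $\widehat d$ be a procedure that is equivariant under relabelling of items, and let $\ell(\widehat d,A_k)\in[0,1]$ be an invariant loss. Given $\theta$, complete $Y_t$ to $\widetilde Y$ by sampling from the law of $Y$ given $Y_t$. For every fixed $\pi_0$, the risks of $\widehat d(Y)$ and $\widehat d(\widetilde Y)$ differ by at most $\delta_n(k,t)$.*

*Proof.* By symmetry neither risk depends on $\pi_0$, so we may take $\pi_0$ uniform. The laws of $(A_k,Y)$ and $(A_k,\widetilde Y)$ are at distance $\delta_n(k,t)$. ∎

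### 2.3 A selection algorithm

The function $\varphi(u)=1-(1-e^{-u})/u$ increases from $0$ to $1$ on $(0,\infty)$.

**Algorithm 1** (input: $k$, $\gamma>0$, and $N\ge2$ lists).

1. For $j=1,2,4,\dots$, compute the fraction $O_j$ of the top $j$ items of list 1 that are in the top $j$ of list 2. Stop at the first $j$ with $O_j\ge1/2$.
2. If $O_j=1$, return $n$. Otherwise put $\widehat\theta=\varphi^{-1}(O_j)/j$.
3. Return $\widehat t=\max\{j,\lceil k+(1+\gamma)\log\min(k,1/\widehat\theta)/(\nu\widehat\theta)\rceil\}$.

## 3. Statistical Properties of Truncated Lists

### 3.1 Main theorems

Fix $N\ge1$. Let $\theta\to0$, and let $k,t$ be arbitrary positive integers depending on $\theta$. Write

$$h=\lceil N/2\rceil,\qquad \nu=\min(h,3),\qquad \kappa=\min(k,1/\theta),\qquad s=\theta(t-k)_+.$$

**Theorem 3.1 (Sufficiency and regeneration).** *If $s\to\infty$ and $\kappa s^{4N}e^{-\nu s}\to0$, then*

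$$\limsup_{n\to\infty}\delta_n^*(k,t)\to0.$$

Thus the unread entries do not affect the posterior of $A_k$, even when $R_t$ is revealed as well. By the triangle inequality, $A_k$ and $R_t$ are also asymptotically independent given $Y$. This is the sense in which the posterior regenerates.

**Theorem 3.2 (Insufficiency).** *If $\kappa(1+s)^{-3}e^{-\nu s}\to\infty$, then*

$$\liminf_{n\to\infty}\delta_n(k,t)\to1.$$

*If $s$ stays bounded, this quantity stays bounded away from zero.*

The next statement follows immediately from the two theorems.

**Corollary 3.3 (Cutoff).** *Fix $\alpha\in(0,1)$, and let $t_\alpha$ be the least $t$ with $\limsup_n\delta_n(k,t)\le\alpha$. If $\kappa\to\infty$, then*

$$t_\alpha=k+\frac{\log\kappa+O(\log\log\kappa)}{\nu\theta}.$$

*For fixed $k$, we have $\limsup_n\delta_n(k,t)\to0$ if and only if $\theta t\to\infty$.*

**Theorem 3.4 (Selection).** *Let $N\ge2$ and $\kappa\to\infty$. With $n\to\infty$ taken first, Algorithm 1 satisfies $(\widehat t-k)\nu\theta/\log\kappa\to1+\gamma$ in probability, and*

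$$\mathbb E\,\|\mathbb P(A_k\in\cdot\mid Y)-\mathbb P(A_k\in\cdot\mid Y_{\widehat t})\|\to0,$$

*where both posteriors use the true $\theta$.*

Informally, $\nu$ reflects two sources of information. About $\kappa e^{-hs}$ of the best $k$ items are missing from at least half of the truncated lists, and their location is undecided. About $\kappa e^{-s}$ are missing from one list, and the unread position of each carries information of order $e^{-2s}$. The main work is to show that there is no further, collective source.

Some questions remain open. We do not treat growing $N$, stage-dependent dispersions, or the shape of the transition inside the window. We also do not know whether the top of the exact Kemeny ranking is determined at a depth $t-k$ polynomial in $1/\theta$.

### 3.2 Estimates for one list

Write $W=1/\theta$, $\sigma=\pi_0$ and $y_i^r=\pi_r(i)$. Throughout, $\theta$ is small and $n$ is sufficiently large given the other parameters. Positive constants $C,c$ depend only on $N$ unless otherwise stated. "With high probability" (w.h.p.) refers to $\theta\to0$.

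**Lemma 3.5.** *Let $Z$ have law $p$ on an interval of integers, with mode $j_0$. Suppose that $p(j+1)/p(j)$ is multiplied by at most $q^2$ whenever $j$ increases by one. Then $\mathbb P(|Z-j_0|\ge d)\le2q^{d(d-1)}$ for integers $d\ge0$.*

*Proof.* For $j\ge j_0$ we have $p(j+d)\le q^{d(d-1)}p(j)$. Sum over $j$. The other tail is symmetric. ∎

Define

$$H(x,y)=\#\{x'\le x:\Pi(x')\le y\},\qquad f(x)=x-H(x,x),$$

$$\Delta(x,y)=x+y-2H(x,y),\qquad \rho(x,y)=\frac{q^{x+y}}{(q^x+q^y-q^{x+y})^2}.$$

The functions $\theta\Delta$ and $\log\rho$ are $\theta$-Lipschitz in each variable, and

$$|x-y|\le\Delta(x,y)\le|x-y|+2f(x),\qquad \tfrac14q^{|x-y|}\le\rho(x,y)\le q^{|x-y|}.\tag{3.1}$$

Suppose an item of observed rank $y$ is moved to true rank $x$. It then belongs to $\Delta(x,y)+O(1)$ discordant pairs, where $\Delta$ is computed before the move. Using a subscript for the list, we get

$$\mathbb P(\sigma_i=x\mid Y,\text{ true order of the other items})\propto q^{\sum_r\Delta_r(x,y_i^r)+O(1)}.\tag{3.2}$$

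The next lemma is a uniform form of the limit shape of Starr (2009). The exact law of $H$ and its pointwise fluctuations are studied by Starr and Walters (2018) and Bufetov and Chen (2024).

**Lemma 3.6.** *For each integer $m\ge0$ and all sufficiently large $n$,*

$$\mathbb P(f(m)\ge W+d)\le Ce^{-\theta d^2/2}\qquad(d\ge0).$$

*Moreover, the variable*

$$\xi(m)=\sqrt W\max\{|\theta\Delta(x,y)+\log\rho(x,y)|:\ x,y\in\mathbb Z_{\ge0},\ m-3W\le x\vee y\le m\}$$

*satisfies $\|\xi(m)\|_p\le C_p$ for every $p<\infty$.*

*Proof.* Only finitely many values of $H$ are involved, so we may work in the infinite model.

By (F3), $\mathbb P(f(m)=j)\propto q^{j^2}\binom mj_q/(q;q)_j$. The ratio of consecutive terms is

$$q^{2j+1}(1-q^{m-j})(1-q^{j+1})^{-2}.$$

So Lemma 3.5 applies, with a mode at most $W\log2+1$. This proves the tail bound, and also

$$\|q^{-f(m)}-\mathbb Eq^{-f(m)}\|_p\le C_p\sqrt\theta.\tag{3.3}$$

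As $x$ increases by one, $g=y-H(x,y)$ decreases by one with probability $1-q^g$. Hence $q^{-x}(q^{-g}-1)$ is a martingale in $x$. It follows that $\mathbb Eq^{H(x,y)}=q^x+q^y-q^{x+y}$, and that

$$\mathcal M(x,y)=q^{-x-y}\big(q^{H(x,y)}-\mathbb Eq^{H(x,y)}\big)$$

is a martingale in $x$. By symmetry it is also a martingale in $y$.

Apply Doob's inequality to the submartingale $\max_{y\le m}|\mathcal M(x,y)|$, and then to $\mathcal M(m,\cdot)$, as in Cairoli (1970). With (3.3), this gives

$$\Big\|\max_{x,y\le m}|\mathcal M(x,y)|\Big\|_p\le C_p\|\mathcal M(m,m)\|_p\le C_pq^{-m}\sqrt\theta.$$

The ratio $R=q^H/\mathbb Eq^H$ satisfies $R\ge1/2$ and $|R-1|\le q^{x\vee y}|\mathcal M|$. Since $\theta\Delta+\log\rho=2\log R$, the lemma follows. ∎

### 3.3 Proof of Theorem 3.1

#### Step 1: Continuous positions

Ranks cannot be changed one at a time, so we replace them by positions. Put $w=n/\lfloor n\theta\rfloor\in[W,2W]$, and divide $(0,n]$ into cells $I_a=((a-1)w,aw]$. For $X\in(0,n]^n$ write

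$$F(u)=\#\{i:X_i\le u\},\qquad Z_a=F(aw)-aw.$$

Give $X$ the density proportional to $\exp(-\theta\sum_aZ_a^2)$, and let $\sigma$ be its rank vector. The density is symmetric, so $\sigma$ is uniform and independent of $F$. The statistical model is therefore unchanged.

**Lemma 3.7.** *The variables $\zeta_a=W^{-1/2}\sup_{u\in I_a}|F(u)-u|$ satisfy $\|\zeta_a\|_p\le C_p$. The order statistics satisfy $\mathbb Eq^{-3|X_{(x)}-x|}\le C$.*

*Proof.* The cell counts $n_a=w+Z_a-Z_{a-1}$ have weights $\prod_ae^{-\theta Z_a^2}/n_a!$. Products and convolutions preserve log-concavity of sequences (Hoggar, 1974). So the law of $F(aw)$ is a log-concave sequence times $e^{-\theta Z_a^2}$. By Lemma 3.5, $Z_a$ is sub-Gaussian on scale $\sqrt W$ about its mean $\mu_a$.

For an interior index $a$, moving one point from cell $a+1$ to cell $a$ gives the identity

$$\mathbb En_a=\mathbb E\big[n_{a+1}e^{-\theta(2Z_a+1)}\big].$$

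The first and last means are zero. If $\mu_a$ is positive and maximal, then $\mathbb En_a\ge w\ge\mathbb En_{a+1}$. Cauchy–Schwarz gives

$$w\le(w+C\sqrt W)(1+C\sqrt\theta)e^{-2\theta\mu_a},$$

so $\mu_a\le C\sqrt W$. Reflection of $(0,n]$ gives the matching lower bound.

Given the counts, the points are independent and uniform within their cells. The Dvoretzky–Kiefer–Wolfowitz inequality now yields

$$\mathbb P(\sqrt W\zeta_a\ge d)\le Ce^{-cd^2/(W+d)}.$$

Both claims follow. For the second, note that $|X_{(x)}-x|>d$ forces $|F(u)-u|\ge d$ at one of $u=x\pm d$. ∎

#### Step 2: Two copies

Let $(X,Y)$ and $(X',Y')$ be conditionally independent copies given $Y_t$. Primes denote quantities of the second copy. The functions $F$ and $F'$ are independent of each other and of $(\sigma,Y,\sigma',Y')$. We have

$$\delta_n^*(k,t)=\sup_{0\le\psi\le1}\mathbb E\phi,\qquad\phi=\psi(A_k,Y,R_t)-\psi(A_k',Y,R_t).\tag{3.4}$$

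Associate with item $i$ the interval $[X_i^-,X_i^+]$ with endpoints $X_i,X_i'$, and the *spin* $\epsilon_i=\operatorname{sign}(X_i'-X_i)$. Flipping a spin exchanges the two positions of that item. Let $\mathcal G$ be generated by $Y,Y'$ and all the intervals.

Call $i$ *censored* if $y_i^r>t$ for some $r$. Call it *tame* if $X_i^+\le t$. Both properties are $\mathcal G$-measurable.

Given $\mathcal G$, the spins have law proportional to $e^{\mathcal H(\epsilon)}$, where

$$\mathcal H(\epsilon)=\sum_{i<j}J_{ij}\epsilon_i\epsilon_j+\sum_ig_i\epsilon_i.\tag{3.5}$$

To see this, consider the two kinds of terms in the joint log-density.

- Each pair of items contributes a function of its two spins, bounded by $2N\theta$. It is constant if their intervals are disjoint. It is invariant under flipping both spins unless both items are censored.
- Each grid point $aw$ contributes $-\frac\theta2(\sum_i\epsilon_i)^2$ plus a constant, the sum being over intervals containing $aw$.

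Hence $g_i=0$ for uncensored items, and $J_{ij}=0$ for disjoint intervals. In general, $|J_{ij}|$ is at most $C\theta$ times one plus the number of grid points in both intervals.

#### Step 3: Single spins are almost fair

Let $\beta_i$ be the absolute conditional mean of $\epsilon_i$ given $\mathcal G$ and the other spins. Put

$$b_i=\begin{cases}q^{t-X_i^+}\,\mathbf 1\{i\text{ censored}\}&\text{if $i$ is tame},\\1&\text{otherwise}.\end{cases}$$

The *span* of $i$ is the smallest interval containing $X_i,X_i',\sigma_i,\sigma_i'$ and all $y_i^r,y_i'^r$. Define

$$\Xi_a=1+\zeta_a+\zeta_a'+\sum_r\big(\xi_r(\lceil aw\rceil)+\xi_r'(\lceil aw\rceil)\big),$$

and let $V_i$ be the sum of $\Xi_a$ over the cells meeting the span. Thus $|J_{ij}|\le C\theta V_j$. We claim that for tame $i$,

$$\beta_i\le C\sqrt\theta\,V_i+Cb_i.\tag{3.6}$$

It suffices to bound the change in $\mathcal H$ when $\epsilon_i$ is flipped. The grid terms change by at most $C\sqrt\theta V_i$. If item $i$ is placed at $u\in\{X_i,X_i'\}$ in the first copy, list $r$ contributes

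$$-\theta\Delta_r(F(u),y_i^r)+O(\theta)=\log\rho(u,y_i^r)+O(\sqrt\theta V_i).$$

The same holds in the second copy. Up to the stated error, the change is therefore

$$\sum_r\log\frac{\rho(X_i',y_i^r)\,\rho(X_i,y_i'^r)}{\rho(X_i,y_i^r)\,\rho(X_i',y_i'^r)}.$$

A summand vanishes if $y_i^r\le t$, because then $y_i^r=y_i'^r$. Otherwise both ranks exceed $t$. Write $\rho(u,y)=q^{y-u}(1+q^{y-u}-q^y)^{-2}$. The leading factors cancel, leaving $O(q^{t-X_i^+})$. This proves (3.6).

Next, let $n_{aa'}$ count tame items whose span starts in $I_a$ and ends in $I_{a'}$. We claim that

$$\|n_{aa'}\|_2\le CWe^{-c(a'-a)}.\tag{3.7}$$

Put $d_i=|X_i-\sigma_i|+\max_r|y_i^r-\sigma_i|$. Since $y_i^1\wedge t=y_i'^1\wedge t$, a tame item has $|X_i-X_i'|\le d_i+d_i'$. Its span thus has length at most $2(d_i+d_i')$.

So in one of the two copies, the item has true rank in $I_a\cup\dots\cup I_{a'}$ and displacement at least $(a'-a-1)W/4$. For each true rank, such a displacement has probability at most $Ce^{-c(a'-a)}$, by (F2) and Lemma 3.7. Minkowski's inequality gives (3.7).

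Let $D_b$ be the set of tame items whose interval meets $I_b$. By (3.7), Lemmas 3.6 and 3.7, and Cauchy–Schwarz,

$$\mathbb E\sum_{i\in D_b}V_i^4\le\sum_{a\le b\le a'}\|n_{aa'}\|_2\,\Big\|\sum_{a\le a''\le a'}\Xi_{a''}\Big\|_8^4\le CW.\tag{3.8}$$

Here Lemma 3.6 may be applied to every term by dominated convergence as $n\to\infty$, since $\xi(m)\le C\sqrt\theta\,(m+W)$ deterministically.

#### Step 4: The direct effect of the unread entries

**Lemma 3.8.** *Assume the hypotheses of Theorem 3.1. Suppose that $F(u)\le k+L\kappa$ w.h.p., where $L$ is fixed. Then*

$$\sum_{i:\,X_i^-\le u}b_i^2\to0\quad\text{in probability}.$$

*Proof.* Put $\lambda_x=1+\theta(t-x)_+$. Let $\mathcal E$ be the event that $f_r'(m)\le W(2+\log\lambda_m)$ for all $r$ and all $m\le t+W$. By Lemma 3.6,

$$\mathbb P(\mathcal E^c)\le Ce^{-W/2}\sum_{m\le t+W}\lambda_m^{-W}\to0.$$

Fix integers $x\le v\le t$, and put $d=v-x$. For an item $i$, let $z_r=(y_i^r-x)_+\wedge d$. This is determined by $Y_t$. We first show that

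$$\mathbb P(\sigma_i'\ge v,\ \mathcal E\mid Y_t)\le C\lambda_x^{2N}q^{hd-\sum_rz_r}.\tag{3.9}$$

If at least $h$ of the ranks $y_i'^r$ are at least $v$, the bound is trivial. Otherwise the function $\Phi(m)=\sum_r|m-y_i'^r|$ has slope at least one beyond $v$. Let $m_0\in[x,v]$ be a median of the numbers $x+z_r$. Then

$$\Phi(v)-\Phi(m_0)=\sum_r(d-z_r)-\sum_r|m_0-x-z_r|\ge hd-\sum_rz_r.$$

Apply (3.2) and (3.1) to the second copy. The ranks at least $v$ have total weight at most $CWq^{\Phi(v)}$. On $\mathcal E$, the ranks in $[m_0,m_0+W]$ have total weight at least $cW\lambda_x^{-2N}q^{\Phi(m_0)}$. This proves (3.9).

Now take $i=\sigma^{-1}(x)$. Given $Y_t$, this choice is independent of the second copy. The $z_r$ are then independent, and (F2) gives

$$\mathbb Eq^{-z_r}\le1+\theta d,\qquad\mathbb E[q^{-z_r};\,y_i^r>t]\le q^{t-v}.$$

Consequently

$$\mathbb P(\sigma_i'\ge v,\mathcal E)\le C\lambda_x^{3N}q^{hd},\qquad
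\mathbb P(\sigma_i'\ge v,\mathcal E,\ i\text{ censored})\le C\lambda_x^{3N}q^{hd+t-v}.$$

Summation by parts in $v$ yields

$$\begin{aligned}
\mathbb E\big[\mathbf 1\{i\text{ censored}\}q^{2(t-\sigma_i')_+}+q^{3(t-\sigma_i')_+};\mathcal E\big]
&\le Cq^{3(t-x)}+C\lambda_x^{3N}\theta\sum_{x<v\le t}q^{3(t-v)+h(v-x)}\\
&\le C\lambda_x^{4N}q^{\nu(t-x)}.
\end{aligned}$$

By Lemma 3.7 and the independence of $F'$, the same bound holds with $X_i'$ in place of $\sigma_i'$. When $X_i=X_i^-$, the resulting integrand dominates $b_i^2$. Such an item has $\sigma_i\le F(u)$ if $X_i^-\le u$.

Summing the bound over $x\le k+L\kappa$ gives $C_L\kappa(1+s)^{4N}e^{-\nu s}$, which tends to zero. Items with $X_i'=X_i^-$ are handled by exchanging the copies. ∎

#### Step 5: Flipping sets of spins

Fix $u$ as in Lemma 3.8, and call $i$ *active* if $X_i^-\le u$. Choose $\eta\to0$ so that the event

$$\Omega_0=\Big\{\sum_{i\text{ active}}b_i^2\le\eta\Big\}\in\mathcal G$$

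holds w.h.p. On $\Omega_0$, every active item is tame. Write $\mathbb E_0$ for expectation restricted to $\Omega_0$.

Let $U$ be a $\mathcal G$-measurable set of active items, and put

$$m_b(U)=\theta\,\mathbb E|U\cap D_b|.$$

Sums over $b$ below run over $1\le b\le\lceil u/w\rceil$. By (3.6), (3.8) and Cauchy–Schwarz,

$$\mathbb E_0\sum_{i\in U}\beta_i^2\le C\sum_bm_b(U)^{1/2}+C\eta.\tag{3.10}$$

Given $\mathcal G$, compare the law of the spins with the law obtained by replacing those in $U$ by independent fair signs. Use the chain rule and the fact that conditioning decreases entropy. The relative entropy of the first law with respect to the second is at most

$$\sum_{i\in U}\mathbb E[\beta_i^2\mid\mathcal G],\tag{3.11}$$

because a sign of mean $\beta$ has relative entropy at most $\beta^2$ with respect to a fair sign.

Let $\partial_U\mathcal H$ be the change in $\mathcal H$ when all spins of $U$ are flipped. The distance between the conditional law and its flipped version equals $\mathbb E[|\tanh(\partial_U\mathcal H/2)|\mid\mathcal G]$. Pinsker's inequality, (3.10) and (3.11) give

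$$\mathbb E_0|\tanh(\partial_U\mathcal H/2)|\le C\Big(\sum_bm_b(U)^{1/2}+\eta\Big)^{1/2}.\tag{3.12}$$

The next lemma is the key estimate. It implies that the total interaction across a cut is bounded in probability.

**Lemma 3.9.** *Suppose that $u$ is a grid point. For disjoint $\mathcal G$-measurable sets $U,U'$ of active items, put $Q(U,U')=\sum_{i\in U,j\in U'}J_{ij}\epsilon_i\epsilon_j$. Then*

$$\mathbb E_0|Q(U,U')|^{1/2}\le C\sum_bm_b(U)^{1/4}.$$

*Proof.* Write $Q=\sum_bQ_b$, according to the cell containing $X_i^-\vee X_j^-$. On $\Omega_0$, the form $Q_b$ involves only spins in $D_b$. Let $\Lambda_b$ be the Euclidean norm of its coefficients. Then

$$\Lambda_b^2\le C\theta^2|U\cap D_b|\sum_{j\in D_b}V_j^2,$$

so (3.8) gives $\mathbb E_0\Lambda_b\le Cm_b(U)^{1/2}$.

Under independent fair signs, $\|Q_b\|_p\le(p-1)\Lambda_b$ for $p\ge2$ (Bonami, 1970). So $\exp(c|Q_b|/\Lambda_b)$ has mean at most $2$ under that law. The variational inequality for relative entropy and (3.11) give

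$$\mathbb E[|Q_b|\mid\mathcal G]\le C\Lambda_b\Big(1+\mathbb E\Big[\sum_{i\in D_b}\beta_i^2\,\Big|\,\mathcal G\Big]\Big).$$

The last factor has bounded $\mathbb E_0$-mean, by (3.6) and (3.8). Jensen and Cauchy–Schwarz yield $\mathbb E_0|Q_b|^{1/2}\le Cm_b(U)^{1/4}$. Sum over $b$. ∎

#### Step 6: Conclusion

Passing to subsequences, it suffices to treat two cases.

**Case $k\theta\to0$.** By monotonicity in $k$, we may increase $k$ slightly and assume $k\to\infty$ without losing the hypotheses. Take $u=2k$. Given $F(w)$, the count $F(u)$ is binomial with success probability $u/w$. Hence $k\le F(u)\le3k$ w.h.p., and $\mathbb EF(u)\le Ck$.

Let $U$ be the set of all active items. Then $m_1(U)\le Ck\theta$, so the right side of (3.12) tends to zero. The event

$$\Omega_1=\Omega_0\cap\{F(u)\wedge F'(u)\ge k,\ F(t)\le t+W\}$$

holds w.h.p. and is invariant under flipping $U$. On it, the flip exchanges $A_k$ and $A_k'$. It preserves $Y$ and $R_t$, since it moves only positions at most $t$. So it changes the sign of $\phi$, and (3.4) tends to zero.

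**Case $k\theta$ bounded away from zero.** Fix a large integer $M$. Define cuts

$$u_m=(\lceil k/w\rceil+1+mM)w,\qquad 0\le m\le M,$$

and take $u=u_M$. Lemma 3.8 applies by Lemma 3.7. Partition the active items into blocks

$$B_0=\{i:X_i^-\le u_0\},\qquad B_m=\{i:u_{m-1}<X_i^-\le u_m\}\quad(1\le m\le M).$$

For $m<M$, let $G_m$ consist of the items in $B_m$ that are censored or have $X_i^+>u_{m+1}$.

Given signs $\tau_0,\dots,\tau_{M-1}$ and $\tau_M=1$, let $\tau\epsilon$ be obtained by multiplying the spins in $B_m$ by $\tau_m$. By (3.5), up to a term independent of $\tau$,

$$\mathcal H(\tau\epsilon)=\sum_{m<M}K_m\tau_m\tau_{m+1}+\mathcal R(\tau),\tag{3.13}$$

where $K_m=Q(B_m,B_{m+1})$ and

$$\mathcal R(\tau)=\sum_{m+2\le m'\le M}Q(G_m,B_{m'})\tau_m\tau_{m'}+\sum_{m<M}\Gamma_m\tau_m,$$

$$\Gamma_m=\sum_{i\in G_m}\epsilon_i\Big(g_i+\sum_{j\text{ not active}}J_{ij}\epsilon_j\Big).$$

Only items of $B_m$ whose intervals cross $u_m$ contribute to $K_m$. By (3.7), this set has $m_b\le Ce^{-c|b-u_m/w|}$. Lemma 3.9 gives

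$$\mathbb E_0|K_m|^{1/2}\le C,\tag{3.14}$$

with $C$ independent of $M$.

The span of an item in $G_m$ either contains $[u_m,u_{m+1}]$ or extends beyond $t$. So (3.7) gives

$$m_b(G_m)\le Ce^{-c\max(M,\,|b-u_m/w|)}+Ce^{-c\theta(t-bw)}.$$

Since $s\to\infty$, the sums of the square roots and of the fourth roots of these numbers are at most $Ce^{-cM}+o(1)$. Lemma 3.9 therefore controls every $Q(G_m,\cdot)$, and (3.12) controls $\partial_{G_m}\mathcal H$. These also control $\Gamma_m$, because

$$\partial_{G_m}\mathcal H=-2\Gamma_m-2Q\big(G_m,\ (B_0\cup\dots\cup B_M)\setminus G_m\big).$$

Markov's inequality and a union bound now give

$$\mathbb P\big(\max_\tau|\mathcal R(\tau)|>1/M\big)\le CM^Ce^{-cM}+o(1).\tag{3.15}$$

Let $\langle\tau_0\rangle$ be the mean of $\tau_0$ under the weights $e^{\mathcal H(\tau\epsilon)}$. Without $\mathcal R$, (3.13) is an Ising chain and this mean equals $\prod_m\tanh K_m$. By (3.14), for any $L\ge1$, at least half of the $|K_m|$ are at most $L$, except with probability $CL^{-1/2}+o(1)$. Together with (3.15), this gives

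$$\mathbb E|\langle\tau_0\rangle|\le(\tanh L)^{M/2}+C/M+CL^{-1/2}+CM^Ce^{-cM}+o(1).$$

Define $\Omega_1$ as in the first case, with $u_0$ in place of $u$ in the conditions on $F$ and $F'$. It holds w.h.p. and is invariant under all block flips. On it, $\phi(\tau\epsilon)=\tau_0\phi(\epsilon)$. Averaging over the orbit of the block flips shows that

$$\mathbb E[\phi;\Omega_1]=\mathbb E[\phi\langle\tau_0\rangle;\Omega_1].$$

Let $\theta\to0$, then $M\to\infty$, and then $L\to\infty$. By (3.4), the theorem is proved. ∎

### 3.4 Proof of Theorem 3.2

We first measure the information lost about the winner. Regeneration will then let us use this estimate repeatedly.

**Lemma 3.10.** *Let $T$ be an integer with $S=\theta T\ge3$ and $We^{-\nu S}\to\infty$. Put $p_i=\mathbb P(\sigma_i=1\mid Y)$. For each $\alpha>0$ there is $c_\alpha>0$ such that the following holds for small $\theta$. If $\widetilde p_i\ge0$ are any functions of $Y_T$ and of independent randomness, then with probability at least $1-\alpha$,*

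$$\sum_i\big(\sqrt{p_i}-\sqrt{\widetilde p_i}\big)^2\ge c_\alpha S^{-3}e^{-\nu S}.$$

*Proof.* Fix a large $L$. Constants written $c_L,C_L$ may depend on it. Note that $S\le\log W$.

*The posterior.* Put

$$\Sigma(y)=\sum_{x\ge0}\prod_r\frac{\rho(x,y^r)}{\rho(0,y^r)}=\sum_{x\ge0}\prod_r\frac{q^{-x}}{(1+q^{y^r}(q^{-x}-1))^2}.$$

We claim that w.h.p., simultaneously for all items with $\max_ry_i^r\le T+LW$,

$$p_i=(1+O(\theta^{0.4}))/\Sigma(y_i).\tag{3.16}$$

By Lemma 3.6, $|\theta\Delta_r+\log\rho|\le\theta^{0.4}$ on $[0,W^2]^2$, outside an event of probability smaller than every power of $\theta$. Ranks beyond $W^2$ have negligible weight by (3.1). So, outside that event, (3.2) gives (3.16) conditionally on the order of the other items. Now average given $Y$. The exceptional event does not matter, because $\Sigma(y_i)\le W^C$.

*Its sensitivity.* Put $j=1$ if $N\ge5$, and $j=h$ if $N\le4$. Consider the box in which

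$$T<y^r\le T+LW\quad(r\le j),\qquad 0\le y^r\le W\quad(r>j).$$

By (3.1), the $x$-th summand of $\Sigma$ is comparable to $q^{(N-2j)(x\wedge T)+N(x-T)_+}$, with constants depending on $L$. If $\mu(x)$ denotes the normalized summand, then

$$\frac{\partial\log\Sigma}{\partial y^1}=2\theta\sum_x\mu(x)\frac{q^{y^1}(q^{-x}-1)}{1+q^{y^1}(q^{-x}-1)}.$$

This derivative is at least $c_L\theta\varrho$, with $\varrho$ as follows.

- For $N\ge5$, we have $\Sigma\le C_LW$ and $\mu([W,2W])\ge c_L$. Take $\varrho=e^{-S}$.
- For $N\le4$, we have $\Sigma\le C_LWSe^{(2h-N)S}$ and $\mu([T,T+W])\ge c_L/S$. Take $\varrho=1/S$.

In both cases $\theta^{0.4}=o(\varrho)$.

*Many sensitive items.* Let $I$ consist of the items that are absent from the top $T$ of lists $1,\dots,j$, are in the top $\lfloor W\rfloor$ of the other lists, and have true rank in

$$[1,W]\quad\text{if }N\ge5,\qquad(T,T+W]\quad\text{if }N\le4.$$

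In the infinite model, $\mathbb P(\Pi(x)>y)=\mathbb Eq^g$ with $g=y-H(x-1,y)\le y$. Also $\mathbb Eq^{-g}=1+q^{x-1}(q^{-y}-1)$. Using Jensen's inequality and $1-q^g\ge q^y(q^{-g}-1)$, we obtain

$$\mathbb P(\Pi(x)>y)\ge q^y,\qquad\mathbb P(\Pi(x)>y)\ge\tfrac12\ \text{ for }x>y,\qquad\mathbb P(\Pi(x)\le y)\ge q^{x-1}(1-q^y).$$

Thus $\mathbb E|I|$ is at least $cWe^{-S}$ for $N\ge5$, and at least $cWe^{-(N-h)S}$ for $N\le4$. Both bounds diverge. By (F3), $|I|\ge\mathbb E|I|/2$ w.h.p. In both cases, w.h.p.,

$$|I|\,\varrho^2\min_{\text{box}}\Sigma^{-1}\ge c_LS^{-3}e^{-\nu S}.\tag{3.17}$$

*Their unread ranks cannot be predicted.* Condition on $\sigma$, $Y_T$ and the extra randomness. This determines $I$ and $\widetilde p$. By (F1), the unread parts of the lists are independent Mallows rankings of the unread items.

W.h.p. all $f_r(T)\le2W$. Each $i\in I$ is then among the best $3W$ unread items of lists $1,\dots,j$. By (F2), $y_i$ leaves the box with conditional probability at most $Ne^{3-L}$. By (F1), each value of $y_i^1$ has conditional probability at most $2\theta$.

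Fix the other coordinates of $y_i$. Within the box, the inequality

$$|\log\Sigma(y_i)+\log\widetilde p_i|<c_L\varrho/L$$

confines $y_i^1$ to an interval of length $2W/L$. So each $i\in I$ lies in the box and violates this inequality with probability at least $1-C/L$. By Markov's inequality, at least half of the items of $I$ do so, with probability at least $1-2C/L$.

For these items, (3.16) gives $(\sqrt{p_i}-\sqrt{\widetilde p_i})^2\ge c_L'\varrho^2/\Sigma(y_i)$. Sum over them, use (3.17), and choose $L$ large in terms of $\alpha$. ∎

We now prove the theorem. Let $P_j$ be the law of $\sigma^{-1}(j)$ given $(A_{j-1},Y)$, and let $\widetilde P_j$ be its law given $(A_{j-1},Y_t)$. Put

$$\mathsf h_j=\tfrac12\sum_i\Big(\sqrt{P_j(i)}-\sqrt{\widetilde P_j(i)}\Big)^2.$$

Take $k-\lfloor\kappa\rfloor<j\le k$. Condition on $A_{j-1}$, and delete these items from all lists. By (F1), what remains is a fresh instance of the model, independent of the positions of the deleted items. In that instance, $P_j$ is the posterior of the winner.

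The data $Y_t$ reveal at most $(t-j+1)_++f_r(j-1)$ entries of the reduced list $r$. W.h.p., for each such $j$, this is at most

$$T=\lceil(t-k)_++3W\rceil.$$

Here $\theta T=s+3+o(1)$. Under either hypothesis of the theorem, Lemma 3.10 applies, with the deleted positions as extra randomness. Uniformly in $j$,

$$\mathbb P\big(\mathsf h_j\ge c_\alpha'(1+s)^{-3}e^{-\nu s}\big)\ge1-2\alpha.\tag{3.18}$$

If $s$ is bounded, the second assertion follows from (3.18) with $j=k$, because

$$2\delta_n(k,t)\ge\mathbb E\|P_k-\widetilde P_k\|\ge\mathbb E\mathsf h_k.$$

Suppose instead that $\kappa(1+s)^{-3}e^{-\nu s}\to\infty$. By Markov's inequality, the event in (3.18) holds for at least half of the $\lfloor\kappa\rfloor$ indices with probability at least $1-4\alpha$. Hence $\sum_{j\le k}\mathsf h_j\to\infty$ in probability.

We finish with the usual Hellinger argument for singularity. Put

$$\Lambda=\prod_{j\le k}\frac{\widetilde P_j(\sigma^{-1}(j))}{P_j(\sigma^{-1}(j))}.$$

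Given $(A_{j-1},Y)$, the square root of the $j$-th factor has mean $1-\mathsf h_j\le e^{-\mathsf h_j}$. Therefore $\mathbb E[\sqrt\Lambda\,e^{\sum_j\mathsf h_j}]\le1$, and $\Lambda\to0$ in probability. Since $\delta_n(k,t)=\mathbb E(1-\Lambda)_+$, the first assertion follows. ∎

### 3.5 Proof of Theorem 3.4

Let $\theta j\to u\in(0,\infty)$ and $\theta x\to v$. In the infinite model, (F1) and Lemma 3.6 give

$$\mathbb P(\Pi(x)\le j)=1-\mathbb Eq^{j-H(x-1,j)}\longrightarrow\frac{e^u-1}{e^u-1+e^v}.$$

The two lists are independent given $\sigma$. So (F2) and dominated convergence give

$$\mathbb EO_j\to\frac1u\int_0^\infty\Big(\frac{e^u-1}{e^u-1+e^v}\Big)^2dv=\varphi(u).$$

By (F3), $\operatorname{Var}O_j\le1/j$. Thus $O_j\to\varphi(u)$ in probability.

Also $\mathbb P(\Pi(x)\le j)\le\theta j$, so $\mathbb EO_j\le\theta j$. The probability of stopping at a dyadic $j\le\alpha W$ is therefore at most $4\alpha$. Since $\varphi(2)>1/2$, the algorithm stops by $4W$ w.h.p. Only boundedly many dyadic integers lie in $[\alpha W,4W]$. Letting $\alpha\to0$ shows that $\widehat\theta/\theta\to1$ in probability, which proves the first claim.

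Put $t=\lceil k+(1+\gamma/2)\log\kappa/(\nu\theta)\rceil$. This satisfies the hypotheses of Theorem 3.1, and $\widehat t\ge t$ w.h.p. Moreover, $\widehat t$ is a stopping time for the successive truncations. Conditional Jensen and the triangle inequality bound the loss at $\widehat t$ by

$$2\delta_n(k,t)+\mathbb P(\widehat t<t),$$

which tends to zero. ∎

## 4. Conclusion

For a fixed number of very long Mallows rankings at high noise, the posterior regenerates exponentially sooner than the rankings do. When $k\to\infty$, the information about the best $k$ items is exhausted at about $\log\min(k,1/\theta)/(\nu\theta)$ entries beyond rank $k$, and not before. The constant $\nu$ increases with the number of lists until $N=5$ and then stays at $3$. Two lists suffice to find this depth from the data.
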